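# Penalized Likelihoods: Accuracy and Risk Bounds Without Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the computational accuracy and statistical risk bounds for $\ell_1$ penalized likelihood in the dissertation of Xi Luo. The risk bound follows from a single recursion $K\le 1+qK$ for an expected maximum. No cover, code, random sampling or rounding is used.

The accuracy theorems, for log-densities and for Gaussian graphical models, are obtained at full strength. The risk inequality is false as printed, because an additive term is missing. We give a counterexample and prove the inequality, under the original hypotheses, with an additive term of at most $2/(7nM^3)$ for $n$ observations and $M$ dictionary functions. This term is optimal up to a factor of order $(\log 2M)^{3/2}$.

## Overview

The central result of Luo [10] concerns a log-density fitted by a linear combination of dictionary functions. It asserts that $k$ greedy steps minimize the $\ell_1$ penalized criterion to within order $1/k$, and that the risk is bounded by the best tradeoff among approximation error, penalty and computational error. These are Theorems 1.2.1, 1.3.2 and 1.3.3 of [10]. Chapter 1 proves them, with the necessary correction, under the same numbers.

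Chapter 2 proves Theorem 4.4.1 of [10], the main result there on Gaussian graphical models. The regression chapters of [10] are not treated. All proofs are self-contained, and citations serve only for credit and comparison.

# Chapter 1. Log-density Estimation

## 1.1 Introduction

Resolvability bounds on risk originate with Barron and Cover [1] and Li [9], who treat countable models with penalties satisfying Kraft's inequality. The earlier proofs for the $\ell_1$ penalty reduce to that case. They construct a countable set of representers, assign codelengths, show that every parameter has a good representer, and balance the approximation error against the codelength.

These proofs differ in how they find the representer. Barron, Huang, Li and Luo [2, 3] sample dictionary terms at random, while Luo [10] runs a second greedy algorithm. The simplest version we know is that of Chatterjee and Barron [4], who count lattice points and round to the lattice at random. Here the whole reduction is replaced by Lemma 1.3.1, which uses the first-order condition at a maximum and one Taylor expansion. We have not seen this argument elsewhere. From [9, 2] we retain the normalized square root of the likelihood ratio and the final use of Jensen's inequality.

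The closest statement to the lemma is due to Miyaguchi and Yamanishi [11]. They bound a penalized Shtarkov integral by reducing to one-dimensional quadratics and constructing a spike-and-tails prior. Their bound has the same exponent as ours, but it assumes a curvature bound in all Euclidean directions. For a correlated dictionary that bound can be $M$ times the coordinatewise bound used here.

Short Kullback–Leibler bounds are also known on the event that the penalty multiplier dominates the sampling errors of the dictionary means [5, 14]. They do not by themselves bound the expected loss, since they leave the complementary event uncontrolled.

The computational argument belongs to the line of Frank and Wolfe [6], Jones [8] and Zhang [13], with penalized versions in [7, 12]. We use their familiar recursion, but expand the objective at the *shrunken* previous fit. This small change gives Luo's constant without the change of measure, random dictionary element and Hoeffding bound used in [10].

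Sections 1.2 and 1.3 state the results, and section 1.4 proves them.

## 1.2 Algorithm

Let $p_0$ be a reference density and $\mathcal H$ a dictionary of bounded functions with positive weights $a_h\ge\|h\|_\infty$. For finitely supported coefficients $\theta$, put

$$
f_\theta=\sum_h\theta_hh,\qquad p_\theta=\frac{e^{f_\theta}p_0}{\int e^{f_\theta}p_0},\qquad \|\theta\|_1=\sum_h a_h|\theta_h|.
$$

Given data $X_1,\dots,X_n$ and $\lambda\ge0$, the criterion is

$$
L(\theta)=\ell(\theta)+\lambda\|\theta\|_1,\qquad \ell(\theta)=\frac1n\sum_{i=1}^n\log\frac1{p_\theta(X_i)}.
$$

Our $\lambda$ is written $\lambda_n$ in section 1.2 of [10] and $\lambda_n/n$ in section 1.3. Replacing $h$ by $h/a_h$ and $\theta_h$ by $a_h\theta_h$, we may assume that $a_h=1$ and $|h|\le1$. Let $\mathcal D$ be the set of coordinate unit vectors and their negatives, and write $\partial_u$ for the derivative along a vector $u$.

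Greedy likelihood pursuit (GLP) starts from any $\hat\theta_0$ and sets

$$\hat\theta_k=(1-\alpha)\hat\theta_{k-1}+\beta\delta,$$

where $\alpha\in[0,1]$, $\beta\ge0$ and $\delta\in\mathcal D$ are chosen to minimize $L$. Put $v_k=\|\hat\theta_k\|_1$. By the triangle inequality, every such triple $(\alpha,\beta,\delta)$ satisfies

$$
\ell(\hat\theta_k)+\lambda v_k\le \ell\big((1-\alpha)\hat\theta_{k-1}+\beta\delta\big)+\lambda\big[(1-\alpha)v_{k-1}+\beta\big].\tag{1.2.1}
$$

This is the only property of the algorithm that we use. As in [10], the estimators are assumed to exist and to be measurable.

**Theorem 1.2.1.** *For every data set and every $k\ge1$,*

$$
L(\hat\theta_k)\le\inf_\theta\Big\{L(\theta)+\frac{2\|\theta\|_1^2}{k+1}\Big\}.
$$

## 1.3 Risk Analysis

Now let $\mathcal H$ have $M$ elements, so that $\mathcal D$ has $2M$. Let the data be i.i.d. from a density $p^*$, which need not belong to the model. The Kullback–Leibler and Bhattacharyya–Rényi–Hellinger divergences are

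$$
D(\theta)=\int p^*\log\frac{p^*}{p_\theta},\qquad d(\theta)=-2\log\int\sqrt{p^*p_\theta}.
$$

The following inequality takes the place of the covering property.

**Lemma 1.3.1.** *Let $\Psi$ be a random twice continuously differentiable function on $\mathbb R^M$, and let $b,c,\tau$ be positive constants. Suppose that for all $u\in\mathbb R^M$ and $\delta\in\mathcal D$,*

$$
\mathbb E e^{\Psi(u)}\le1,\qquad|\partial_\delta\Psi(u)|\le b,\qquad\partial_\delta^2\Psi(u)\ge-c.
$$

*If $q=2Me^{-\tau^2/(2c)}<1$, then*

$$
\mathbb E\sup_\theta e^{\Psi(\theta)-\tau\|\theta\|_1}\le\frac1{1-q}.
$$

For the next two theorems assume $\lambda>\sqrt{2\log(2M)/n}$, and define

$$
q=2Me^{-n\lambda^2/2}<1,\qquad r=\frac2n\log\frac1{1-q}.
$$

**Theorem 1.3.2.** *For every sample size, a minimizer $\hat\theta$ of $L$ satisfies*

$$
\mathbb E\,d(\hat\theta)\le\inf_\theta\big\{D(\theta)+\lambda\|\theta\|_1\big\}+r.
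$$

**Theorem 1.3.3.** *For every sample size and every $k\ge1$, the GLP estimator satisfies*

$$
\mathbb E\,d(\hat\theta_k)\le\inf_\theta\Big\{D(\theta)+\lambda\|\theta\|_1+\frac{2\|\theta\|_1^2}{k+1}\Big\}+r.
$$

The hypothesis in [10] is the stronger condition $\lambda\ge2\sqrt{2\log(2M)/n}$. Under that condition $q\le(2M)^{-3}$, so

$$
r\le\frac{2q}{n(1-q)}\le\frac{2}{7nM^3}.
$$

The sampling proofs [2, 3] also save a factor of two in $\lambda$, at the cost of an additive rounding term.

In [10] both theorems are printed without $r$. In that form they cannot be proved.

**Proposition 1.3.4.** *Let $p^*=p_0$ be uniform on $[-1,1]^M$, and take $h_j(x)=\operatorname{sgn}(x_j)$ with unit weights. Both infima above are then zero. Nevertheless:*

1. *For $0<\lambda<1$ we have $\mathbb E\,d(\hat\theta)>0$. If $M=1$, then also $\mathbb E\,d(\hat\theta_k)>0$ for all $k\ge1$.*
2. *For fixed $M$ and $t\ge1$, with $\lambda=t/\sqrt n$ and $q=2Me^{-t^2/2}$,*

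$$\liminf_{n\to\infty}n\,\mathbb E\,d(\hat\theta)\ge\frac{q}{135\,t^3}.$$

For example, $M=1$, $n=6$ and $\lambda=0.97$ meet the hypothesis of [10] and contradict both printed bounds. Taking $t=2\sqrt{2\log(2M)}$ in part 2 shows that our remainder is optimal up to a factor of order $(\log 2M)^{3/2}$. A lower bound of the same shape for the Gaussian Shtarkov integral appears in [11].

The omission occurs in section 1.4.3 of [10]. A parameter of small norm is assigned a representer with $k=0$ terms, but the codelength $k\log2$ satisfies Kraft's inequality only over $k\ge1$. The code in [4] allows for $k=0$, at a cost of $2(\log 2)/n$ in the risk.

## 1.4 Proofs

Let $\mu$ be a finite nonzero measure and put $\psi_\mu(\theta)=\log\int e^{f_\theta}d\mu$. The first two derivatives of $\psi_\mu$ along $u$ are the mean and variance of $f_u$ under the probability measure proportional to $e^{f_\theta}\mu$. Since $|h|\le1$,

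$$
\psi_\mu\text{ is convex},\qquad|\partial_\delta\psi_\mu|\le1,\qquad\partial_\delta^2\psi_\mu\le1\qquad(\delta\in\mathcal D).\tag{1.4.1}
$$

### 1.4.1 Proof of Theorem 1.2.1

The function $\ell$ differs from $\psi_{p_0}$ by an affine function. It is therefore convex, with $\partial^2_\delta\ell\le1$.

Fix $\theta$ and $\alpha\in[0,1]$, and put $V=\|\theta\|_1$ and $w=(1-\alpha)\hat\theta_{k-1}$. The vector $\theta$ is a weighted average of the vectors $V\delta$, where $\delta$ runs over its nonzero coordinates taken with their signs. One of these satisfies $V\partial_\delta\ell(w)\le\partial_\theta\ell(w)$. (If $V=0$, any $\delta$ does.) Taylor's theorem, this choice, and convexity twice give

$$
\begin{aligned}
\ell(w+\alpha V\delta)-\tfrac12\alpha^2V^2
&\le\ell(w)+\alpha V\partial_\delta\ell(w)\le\ell(w)+\alpha\,\partial_\theta\ell(w)\\
&\le\ell(w+\alpha\theta)\le(1-\alpha)\ell(\hat\theta_{k-1})+\alpha\ell(\theta).
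\end{aligned}\tag{1.4.2}
$$

Write $e_k=L(\hat\theta_k)-L(\theta)$. Taking $\beta=\alpha V$ in (1.2.1) yields

$$e_k\le(1-\alpha)e_{k-1}+\tfrac12\alpha^2V^2.$$

With $\alpha=2/(k+1)$, this implies $k(k+1)e_k\le(k-1)k\,e_{k-1}+2V^2$. Summing gives $e_k\le2V^2/(k+1)$. ∎

### 1.4.2 Proof of Lemma 1.3.1

Fix $R>0$, and allow the center of the penalty to move:

$$
F(u)=\max_{\|\theta\|_1\le R}e^{\Psi(u+\theta)-\tau\|\theta\|_1},\qquad K=\sup_{u\in\mathbb R^M}\mathbb EF(u).
$$

Since $F(u)\le e^{bR}e^{\Psi(u)}$, the number $K$ is finite.

Fix $u$ and a realization of $\Psi$, and let $\theta$ attain the maximum. If $\theta=0$, then $F(u)=e^{\Psi(u)}$.

Otherwise let $\delta\in\mathcal D$ point along a nonzero coordinate of $\theta$, with the same sign. For small $t>0$, the competitor $\theta-t\delta$ has norm $\|\theta\|_1-t$. Maximality therefore forces $\partial_\delta\Psi(u+\theta)\ge\tau$. With $s=\tau/c$, Taylor's theorem gives

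$$
\Psi(u+s\delta+\theta)\ge\Psi(u+\theta)+s\tau-\tfrac12cs^2=\Psi(u+\theta)+\frac{\tau^2}{2c}.
$$

Using the same $\theta$ in the maximum defining $F(u+s\delta)$, we get $F(u+s\delta)\ge e^{\tau^2/(2c)}F(u)$.

In both cases,

$$
F(u)\le e^{\Psi(u)}+e^{-\tau^2/(2c)}\sum_{\delta\in\mathcal D}F(u+s\delta).
$$

Taking expectations and then the supremum over $u$ gives $K\le1+qK$. Hence $\mathbb EF(0)\le1/(1-q)$. Let $R\to\infty$ and apply monotone convergence. ∎

### 1.4.3 Proof of Theorems 1.3.2 and 1.3.3

Fix $\theta$ with $D(\theta)<\infty$. If there is none, there is nothing to prove. Define

$$
\Psi(u)=\frac12\sum_{i=1}^n\log\frac{p_u(X_i)}{p^*(X_i)}+\frac n2\,d(u).
$$

Independence and the definition of $d$ give $\mathbb Ee^{\Psi(u)}=1$. The normalizer of $p_u$ cancels between the two terms. Thus, up to a term free of $u$,

$$
\Psi(u)=\frac12\sum_{i=1}^nf_u(X_i)-n\,\psi_\mu(u/2),\qquad d\mu=\sqrt{p^*p_0}\,dx.
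$$

By (1.4.1), Lemma 1.3.1 applies with $b=n$, $c=n/4$ and $\tau=n\lambda/2$, for which $\tau^2/(2c)=n\lambda^2/2$. By Jensen's inequality, $Z=\sup_u\{\Psi(u)-\tau\|u\|_1\}$ satisfies $(2/n)\mathbb EZ\le r$.

The definition of $Z$ says that, simultaneously for all $u$,

$$
d(u)\le L(u)+\frac1n\sum_{i=1}^n\log p^*(X_i)+\frac2nZ.
$$

Take $u=\hat\theta$ and use $L(\hat\theta)\le L(\theta)$. Taking expectations gives

$$\mathbb E\,d(\hat\theta)\le D(\theta)+\lambda\|\theta\|_1+r.$$

For $u=\hat\theta_k$, use Theorem 1.2.1 instead, which adds $2\|\theta\|_1^2/(k+1)$. Finally take the infimum over $\theta$. ∎

### 1.4.4 Proof of Proposition 1.3.4

Both infima vanish at $\theta=0$. With $\bar h_j=n^{-1}\sum_ih_j(X_i)$, the criterion is a constant plus

$$\sum_j\big[\log\cosh\theta_j-\theta_j\bar h_j+\lambda|\theta_j|\big].$$

Its unique minimizer has $m_j:=\tanh\hat\theta_j=\operatorname{sgn}(\bar h_j)(|\bar h_j|-\lambda)_+$.

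The affinity $\int\sqrt{p^*p_{\hat\theta}}$ factors over the coordinates. The square of its $j$th factor is $\frac12\big(1+\sqrt{1-m_j^2}\big)\le1-m_j^2/4$. Hence $d(\hat\theta)\ge\sum_jm_j^2/4$, and

$$
\mathbb E\,d(\hat\theta)\ge\frac M4\,\mathbb E(|\bar h_1|-\lambda)_+^2.
$$

This is positive for $\lambda<1$, because $|\bar h_1|=1$ with positive probability. When $M=1$, each GLP step minimizes over the whole line, so $\hat\theta_k=\hat\theta$. This proves part 1.

For part 2, let $G$ be standard normal. The central limit theorem and Fatou's lemma give

$$
\liminf_{n\to\infty} n\,\mathbb E\,d(\hat\theta)\ge\frac M4\,\mathbb E(|G|-t)_+^2=\frac{q}{4\sqrt{2\pi}}\int_0^\infty s^2e^{-ts-s^2/2}\,ds.
$$

The integral over $[0,1/t]$ is at least $e^{-3/2}/(3t^3)$, and $12\sqrt{2\pi}\,e^{3/2}<135$. ∎

## 1.5 Summary

Accuracy and risk both rest on the fact that a function bounded by one has variance at most one. One Taylor step from the shrunken fit gives the accuracy bound. One Taylor step in the center of the penalty gives the risk bound. The discrepancy theorem of [10], its covering condition and the resolvability theorem for countable models are not needed.

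# Chapter 2. Gaussian Graphical Models

## 2.1 Introduction

For Gaussian precision matrices the dictionary is unbounded. The proof in [10] handles this by bounding a ratio of Gaussian integrals with an infinite series of moments. Inequality (1.4.2), however, needs a curvature bound only along one short segment, and that bound comes directly from differentiating the log determinant.

## 2.2 Model and Algorithm

Let $S$ be a $p\times p$ sample covariance matrix and let $\rho\ge0$. For positive definite $A$, set

$$
\ell(A)=\operatorname{tr}(AS)-\log\det A,\qquad L(A)=\ell(A)+\rho\|A\|_1,\qquad\|A\|_1=\sum_{i,j}|A_{ij}|,
$$

and set $\ell=\infty$ on other symmetric matrices. The directions are now $\pm\frac12(E_{ij}+E_{ji})$, where the $E_{ij}$ are the matrix units.

Starting from a positive definite $A_0$, GLP produces $A_k$ by minimizing the right side of (1.2.1), with $\lambda=\rho$ and $v_{k-1}=\|A_{k-1}\|_1$. Thus (1.2.1) holds. The choice $\alpha=\beta=0$ shows that every iterate lies in $\Omega=\{A:L(A)\le L(A_0)\}$.

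Following [10], put

$$
S_\rho=S+\rho I,\qquad\epsilon=e^{p-1-L(A_0)}\,\frac{\det S_\rho}{\lambda_{\max}(S_\rho)}.
$$

The result requires $\epsilon>0$, that is, $S_\rho$ nonsingular. This is automatic when $\rho>0$.

## 2.3 Main Result

**Theorem 2.3.1.** *Let $A\in\Omega$, $V=\|A\|_1$, $e_0=L(A_0)-L(A)$ and $B\ge2(V/\epsilon)^2$. If $\alpha=(\log m)/m\le\epsilon/(2V)$, then*

$$
L(A_m)\le L(A)+\frac{\log m}mB+\frac1m\max\Big(e_0-\frac{\log m}mB,\,0\Big).
$$

Theorem 4.4.1 of [10] is the case $B=(3+16\xi)(V/\epsilon)^2$, where $\xi\ge0$ is the sum of the moment series.

*Proof.* We first check, as in [10], that every $N\in\Omega$ satisfies $N\succeq\epsilon I$. Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $S_\rho^{1/2}NS_\rho^{1/2}$. Since $\|N\|_1\ge\operatorname{tr}N$ and $x-\log x\ge1$,

$$
L(A_0)-\log\det S_\rho\ge\sum_j(\mu_j-\log\mu_j)\ge p-1-\log\mu_1.
$$

Hence $N\succeq\mu_1S_\rho^{-1}\succeq\epsilon I$. In particular $V\ge\operatorname{tr}A\ge p\epsilon$, so $\alpha\le1/(2p)$.

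Put $w=(1-\alpha)A_{k-1}$, and choose $\delta=\operatorname{sgn}(A_{ij})\frac12(E_{ij}+E_{ji})$ as in section 1.4.1. For $0\le t\le\alpha V\le\epsilon/2$, the matrix $N_t=w+t\delta$ satisfies $N_t\succeq(\epsilon/2)I$:

- If $i=j$, then $\delta\succeq0$ and $\alpha\le1/2$.
- If $i\ne j$, then $\delta\succeq-I/2$, and $p\ge2$ gives $\alpha\le1/4$.

Since $\delta$ has Frobenius norm at most one,

$$
\partial_\delta^2\ell(N_t)=\big\|N_t^{-1/2}\,\delta\, N_t^{-1/2}\big\|_F^2\le4/\epsilon^2.
$$

The function $\ell$ is convex, so (1.4.2) holds with $\alpha^2B$ in place of $\frac12\alpha^2V^2$. By (1.2.1), the differences $e_k=L(A_k)-L(A)$ satisfy $e_k\le(1-\alpha)e_{k-1}+\alpha^2B$. Equivalently,

$$
e_k-\alpha B\le(1-\alpha)(e_{k-1}-\alpha B).
$$

Iterate $m$ times and use $(1-\alpha)^m\le e^{-\alpha m}=1/m$. ∎
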